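# Semi-supervised Clustering in Polynomial Time When the Input Patterns Separate Only Two Clusters at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Yi et al. (2013) showed that a few random pairwise constraints recover a clustering if each cluster's membership vector is nearly a linear function of the features. We show that the features need only fit the memberships on *two clusters at a time*. Our main result concerns $r$ clusters in $\mathbb R^d$, any two of which are $\Delta$ standard deviations apart along some unknown direction that depends on the pair. If the clusters have finite covariances and their standardized one-dimensional marginals have bounded densities, our algorithm has expected error $O(r/\Delta^2)+\epsilon$. For balanced clusters, its running time and number of constraints are $\mathrm{poly}(d,r,1/\epsilon)$, with no dependence on the size of the data set or on any condition number. The error bound is optimal up to a constant factor. We also prove a distribution-free guarantee and a perfect recovery theorem.

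## 1. Introduction

Semi-supervised clustering supplements the input patterns with must-link and cannot-link constraints. A learner that chooses its pairs can obtain labels by comparing objects with one representative of each cluster. Random pairs offer much less. If $o(\sqrt n)$ pairs are drawn from $n$ objects, then with high probability no object occurs twice, so the constraints cannot be chained.

Yi et al. (2013) proved that so few constraints can still suffice. Their matrix completion method assumes that

**A1** every cluster membership vector lies in, or close to, the span of $k$ known features.

As they point out, this assumption is strong. It asks one linear function to equal 1 on a cluster and 0 on all the others, which in the exact case forces $k\ge r$. Adding features is expensive. For clusters that fill $r$ parallel hyperplanes, polynomial features satisfy A1 only from degree $r-1$ onward.

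The classical notion of separation, due to Fisher, involves only two clusters. They are separated if, along *some* direction, their means differ by many standard deviations. This direction may change with the pair, and the other clusters may behave arbitrarily along it. The notion is hard to exploit because a learner without labels cannot restrict its attention to two clusters.

We prove that pairwise separation is nevertheless enough, in time polynomial in both the dimension and the number of clusters. The proof has three parts.

1. Random constraints yield a predictor of the membership vector that is calibrated in an *unknown* orthonormal basis.
2. The squared error of any such predictor is essentially at most the total loss of the best two-cluster discriminants. The algorithm never has to find these discriminants.
3. Repeated calibration discovers the scale of every cluster in $r^2$ rounds, however different the scales are.

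## 2. Related work

**Matrix completion.** The guarantee of Yi et al. (2013) was extended and sharpened by Xu et al. (2013) and Chen (2015). Yang & Ma (2026) treat noisy observations and inexact side information. These results require the whole similarity matrix to be captured, at least approximately, by the feature subspace. Under that assumption they need fewer constraints than we do.

**Learning from pairs.** Bar-Hillel et al. (2005) learn one metric from the pooled within-cluster covariance. Bansal et al. (2024) show that pairs reveal the Fisher subspace of a Gaussian mixture with a shared covariance. Bao et al. (2022) treat two classes. Bressan et al. (2020) allow a different metric for each cluster, but choose their queries adaptively.

**Clustering without constraints.** Separation of order $\sqrt r$ suffices for balanced clusters when it is measured in units of their *largest* standard deviation in any direction (Diakonikolas et al., 2023). The affine-invariant method of Brubaker & Vempala (2008) needs one subspace in which all the Gaussian components are concentrated. In general, statistical query algorithms need $d^{\Omega(r)}$ resources even for nearly disjoint Gaussians (Diakonikolas et al., 2017). A $d^{\Omega(\log r)}$ bound persists for equal weights; see Anderson et al. (2024, Remark 1.3). We know of no earlier $\mathrm{poly}(d,r)$ guarantee for nonparametric, pairwise Fisher-separated clusters, with or without random constraints.

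**Borrowed techniques.** Our notion of calibration and its potential argument come from multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022), where labels are observed. That paired data reveal a latent class up to a linear map is familiar from contrastive learning (Tosh et al., 2021). Our rounding step is a form of random pivoting (Ailon et al., 2008).

## 3. Semi-supervised Clustering by Calibrated Similarity Completion

We first describe the model, and then state the guarantees and the algorithms.

### 3.1. A Framework for Pairwise Separation

An object is a random pair $(x,c)$, consisting of a pattern $x$ and a hidden cluster $c\in[r]$, where $r\ge2$. A finite data set corresponds to the uniform distribution on its objects. Let $F=e_c\in\mathbb R^r$ be the membership vector and let $\pi_a=\Pr(c=a)$. We write $E_a$ and $\Pr_a$ for conditioning on $c=a$. Where it appears, $\omega$ is a known lower bound on all the $\pi_a$, so $r\le1/\omega$.

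A *constraint* is a triple $(x,x',S)$ formed from two independent objects, with $S=\langle F,F'\rangle\in\{0,1\}$. The error of a labeling $\hat c$ of the patterns by integers is
$$\mathrm{err}(\hat c)=\min_{\iota:[r]\to\mathbb Z\ \text{injective}}\Pr\big(\hat c(x)\ne\iota(c)\big).$$
Running time counts real arithmetic operations, square roots and comparisons.

The *two-cluster loss* of a function $p$ is
$$\mathcal E_{ab}(p)=\pi_aE_a(p-1)^2+\pi_bE_b(p+1)^2 .$$
It ignores the values of $p$ on all other clusters.

### 3.2. Bounded Features

Let $z(x)\in\mathbb R^k$ be known features with $\|z\|\le1$. For $B\ge1$, call $p$ *$B$-linear* if $p=\langle w,(1,z)\rangle$ with $\|w\|\le B$. We replace A1 by

**A2** for every $a<b$, some $B$-linear function equals $1$ on cluster $a$ and $-1$ on cluster $b$.

Define the coherence $\mu$ as the least number such that $q(x)^2\le\mu k\,E_aq^2$ for every cluster $a$, every $x$ in it, and every affine function $q$ of $z$.

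**Theorem 1.** *Under A2, a data set of any size can be partitioned perfectly, with probability $1-\delta$, from $\mathrm{poly}(k,\mu,B,1/\omega,1/\delta)$ constraints in polynomial time.*

When A2 holds only approximately, put
$$\mathcal E_B=\sum_{a<b}\ \min_{p\ B\text{-linear}}\mathcal E_{ab}(p).$$

**Theorem 2.** *For every distribution of $(x,c)$, one can compute, with $\mathrm{poly}(k,r,B,1/\epsilon)$ constraints and time, a labeling whose expected error is at most $50\,\mathcal E_B+\epsilon$.*

**Remark.** If linear functions $f_a$ satisfy A1 exactly, their differences $f_a-f_b$ satisfy A2. The converse fails: A2 allows $r=2^k$ clusters, placed at the vertices of a cube.

Both theorems use Algorithm 1. It returns an embedding $G$, and $\langle G(x),G(x')\rangle$ is the completed similarity matrix.

> **Algorithm 1: Calibration**
>
> Input: features $z$, a number of rounds $T$, a tolerance $\tau$. Set $G_0\equiv0\in\mathbb R^T$.
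>
> For $t=1,\dots,T$:
>
> 1. Let $\phi_t=8^{-1/2}(1,G_{t-1})\otimes(1,G_{t-1})\otimes(1,z)$. Let $h_t=\langle\sigma_t,\phi_t\rangle$, where $\sigma_t$ is a uniformly random sign vector.
> 2. By averaging fresh constraints, compute estimates $\hat\Gamma_{st}=\hat\Gamma_{ts}$ of $E[S\,h_s(x)h_t(x')]$ for $s\le t$, and $\hat m_t$ of $E[h_tG_{t-1}]$, each to accuracy $\tau$.
> 3. By one Cholesky step, find $\hat v_t\in\mathbb R^t\subset\mathbb R^T$ with $\langle\hat v_s,\hat v_t\rangle=\hat\Gamma_{st}+2T\tau\,1_{s=t}$ for all $s\le t$. If this is impossible, return $G_0$.
> 4. Let $G_t(x)$ be the projection of $G_{t-1}(x)+\frac1{12}h_t(x)(\hat v_t-\hat m_t)$ onto the unit ball.
>
> Return $G=G_{t-1}$ for a uniformly random $t\in[T]$.

To *round* $G$, draw $J$ fresh patterns $x_1,\dots,x_J$. Give $x$ the least label $j$ with $\|G(x)-G(x_j)\|\le2/5$, or the label $0$ if there is none.

### 3.3. Clusters of Arbitrary Shape and Scale

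The bound $B$ acts as a condition number. It can be huge when a discriminant for two clusters takes huge values on a third. Our main theorem removes this dependence. Let $x\in\mathbb R^d$, and assume for some $L\ge1$ that

**A3** each cluster has finite covariance, and each of its one-dimensional marginals with standard deviation $\sigma>0$ has density at most $L/\sigma$.

Singular covariances and heavy tails are allowed. Every log-concave distribution satisfies A3 with $L=1$ (Lovász & Vempala, 2007).

Call the clusters *$\Delta$-separated* if for every $a<b$ some affine function has mean $1$ on cluster $a$, mean $-1$ on cluster $b$, and standard deviation at most $2/\Delta$ on each. Define
$$\mathcal E_*=\sum_{\substack{a<b\ \text{with the}\\ \text{same affine hull}}}\ \min_{p\ \text{affine}}\mathcal E_{ab}(p).$$
Since $\sum_{a<b}(\pi_a+\pi_b)=r-1$, $\Delta$-separation implies $\mathcal E_*\le4(r-1)/\Delta^2$.

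**Theorem 3 (main result).** *Under A3, one can compute, with $\mathrm{poly}(d,L,1/\omega,1/\epsilon)$ constraints and time, a labeling whose expected error is at most $50\,\mathcal E_*+\epsilon$. For $\Delta$-separated clusters this is at most*
$$200\,(r-1)/\Delta^2+\epsilon .$$

**Remark.** Section 5 shows that error $(r-1)/(2\Delta^2)$ can be unavoidable. Pairs with different affine hulls contribute nothing to $\mathcal E_*$. Thus, under A3, the theorem also solves subspace clustering for any arrangement of distinct affine subspaces, with no condition on their dimensions, angles or intersections.

Light tails permit a smaller separation.

**Corollary 4.** *For $\Delta$-separated log-concave clusters and any integer $\nu\ge1$, expected error $100\,r(48\nu/\Delta)^{2\nu}+\epsilon$ is achievable with $(d/(\omega\epsilon))^{O(\nu)}$ constraints and time.*

In particular, for balanced clusters and every fixed $\gamma>0$, separation $r^\gamma$ gives vanishing error in polynomial time as $r$ grows.

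To describe the algorithm, write $\bar x=(1,x)$. For a positive semidefinite matrix $M=CC^\top$, where $C$ has full column rank, define
$$W_M=\{x:\ \bar x\in\mathrm{range}(M),\ \bar x^\top M^+\bar x\le K\},\qquad u_M(x)=1_{W_M}(x)\,C^+\bar x .$$
Here $^+$ is the pseudoinverse. For a list $\mathcal L$ of at most $r^2N$ matrices, let $z_{\mathcal L}$ be the concatenation of $u_M$ and $u_M\otimes u_M$ over $M\in\mathcal L$, divided by $2Kr\sqrt N$. Since $\|u_M\|^2\le K$, we have $\|z_{\mathcal L}\|\le1$. The parameters $N$, $K\ge1$ and $s_0$ are fixed in Section 4.2.

> **Algorithm 2: Clustering at unknown scales**
>
> Set $\mathcal L=\emptyset$ and repeat $r^2$ times:
>
> 1. Run Algorithm 1 on $z_{\mathcal L}$ to obtain $G$.
> 2. Draw $N$ fresh patterns. For each $i\in[N]$, add to $\mathcal L$ the matrix
> $$M_i=s_0^{-2}\sum_{j:\ \langle G(x_i),G(x_j)\rangle\ge1/(16r)}\bar x_j\bar x_j^\top .$$
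>
> Run Algorithm 1 on the final $z_{\mathcal L}$ and round its output.

## 4. Analysis

We first give a deterministic condition under which $G$ is accurate. We then show that the algorithms meet this condition with high probability.

### 4.1. Calibration Implies Recovery

A map $G$ into the unit ball of $\mathbb R^T$ is *$\alpha$-calibrated* if some linear isometry $\mathbb R^T\to\mathbb R^r\oplus\mathbb R^T$ sends it to a pair $(g,G_\perp)$ with
$$E\|G_\perp\|^2\le\alpha,\qquad \big\|E[(F-g)\otimes(1,g)\otimes(1,g)\otimes(1,z)]\big\|\le\alpha. \tag{1}$$
Tensor norms are Euclidean. The isometry is unknown to the algorithm. In the analysis we identify $G$ with $(g,G_\perp)$ and $F$ with $(F,0)$.

By (1), for every monomial $m$ of degree at most two and every $B$-linear $p$,
$$\big|E[(F_a-g_a)\,m(g)\,p]\big|\le\alpha B. \tag{2}$$
We measure the confusion between two clusters by $Y_{ab}=E[F_ag_b^2+F_bg_a^2]$.

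**Theorem 5.** *Let $G$ be $\alpha$-calibrated. Let $\mathcal P$ be any set of pairs $a<b$, with a $B$-linear function $p_{ab}$ for each. Then*
$$E\|F-G\|^2\le\sum_{ab\in\mathcal P}\mathcal E_{ab}(p_{ab})+2\sum_{ab\notin\mathcal P}\sqrt{Y_{ab}}+7r^2B\alpha .$$

*Proof.* Put $\Lambda=E\|F-g\|^2$ and $X_{ab}=E[F_ag_b+F_bg_a]$. Since $\sum_aF_a=\|F\|^2=1$, inequality (2) gives
$$\Lambda=\sum_{a<b}X_{ab}+\sum_aE[(F_a-g_a)(1-g_a)]\le\sum_{a<b}X_{ab}+2r\alpha. \tag{3}$$
The key identity is
$$F_ag_b-F_bg_a=(F_a-g_a)g_b-(F_b-g_b)g_a .$$
Its left side vanishes outside clusters $a$ and $b$. By (2), its right side has correlation at most $2\alpha B$ with any $B$-linear function. Hence, for $ab\in\mathcal P$ and $p=p_{ab}$,
$$X_{ab}\le E[F_ag_b(1-p)+F_bg_a(1+p)]+2\alpha B\le\tfrac12Y_{ab}+\tfrac12\mathcal E_{ab}(p)+2\alpha B .$$
For the remaining pairs, Cauchy–Schwarz gives $X_{ab}\le\sqrt{Y_{ab}}$. Also,
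$$\sum_{a<b}Y_{ab}=E\sum_{b\ne c}g_b^2\le\Lambda .$$
Substitute these bounds in (3) and move $\Lambda/2$ to the left. The claim follows from $E\|F-G\|^2\le\Lambda+\alpha$. ∎

The next lemma bounds $Y_{ab}$ when one cluster is much thinner than the other.

**Lemma 6.** *Let $G$ be $\alpha$-calibrated, with $\alpha B\le\theta\le1$. Suppose a $B$-linear function $f\ge0$ satisfies $E_af\le\theta$ and $\Pr_b(f<1)\le\theta$. Then $Y_{ab}\le7\sqrt\theta$.*

*Proof.* By (2) and $|g_a|\le1$, we have $E[g_a^2f]\le E[F_ag_af]+\alpha B\le2\theta$. Since $F_bg_a^2\le F_b1_{f<1}+g_a^2f$, it follows that $E[F_bg_a^2]\le3\theta$. Two more uses of (2) give
$$E[F_ag_b^2]\le E[g_ag_b^2]+\alpha\le E[F_bg_ag_b]+2\alpha\le\sqrt{3\theta}+2\theta .$$
Add the two bounds. ∎

**Theorem 7.** *For $\alpha,\delta\in(0,1)$ and suitable $T,\tau$, Algorithm 1 returns an $\alpha$-calibrated map with probability $1-\delta$. The number of constraints, the running time and the time to evaluate $G$ are $\mathrm{poly}(k,1/\alpha,1/\delta)$.*

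The proof is in Appendix A.

**Lemma 8.** *If $E\|F-G\|^2\le\eta$, rounding has expected error at most $50\eta+r/J$.*

*Proof.* Call an object bad if $\|F-G\|>1/5$. Bad objects have probability at most $25\eta$. Let $U_a$ and $V_a$ be the sets of patterns on which $\|G-e_a\|$ is at most $1/5$ and $3/5$ respectively. The sets $V_a$ are disjoint, and every object with pattern in $V_a\setminus U_a$ is bad.

If the first pivot that falls in $V_a$ lies in $U_a$, then all of $U_a$ receives its label. Different values of $a$ give different such labels. Whenever $\Pr(U_a)>0$, this event fails with probability at most
$$\Pr(V_a\setminus U_a)/\Pr(V_a)+(1-\Pr(U_a))^J .$$
Multiplying by $\Pr(U_a)$ and summing gives at most $25\eta+r/J$. The bad objects add at most $25\eta$. ∎

*Proof of Theorem 2.* Apply Theorem 7 with $\alpha=\epsilon/(1400r^2B)$ and $\delta=\epsilon/4$. Then apply Theorem 5 with all pairs in $\mathcal P$, and Lemma 8 with $J=\lceil2r/\epsilon\rceil$. ∎

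*Proof of Theorem 1.* Let $n_1=\lceil2r(k+1)\mu k/(\omega\delta)\rceil$. Run Theorem 2 with $\epsilon=\delta/(2n_1)$, and label $n_1$ fresh objects. Since $\mathcal E_B=0$, they are all grouped correctly with probability at least $1-\delta/2$.

Consider these draws one at a time. Suppose that the feature vectors drawn so far from cluster $a$ do not affinely span it. Then some affine $q$ vanishes on them and has $E_aq^2>0$. By coherence, $\Pr_a(q\ne0)\ge1/(\mu k)$. So the next draw enlarges a span with probability at least $\omega/(\mu k)$.

At most $r(k+1)$ enlargements are possible. By Markov's inequality, $n_1$ draws span every cluster with probability at least $1-\delta/2$. Under A2 the affine hulls are disjoint, so we assign each object to the hull that contains it. ∎

### 4.2. Discovering the Scales

Let $Q_a=E_a\bar x\bar x^\top$, and write $w[a]=w^\top Q_aw$. Assumption A3 implies that
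$$\Pr\nolimits_a\big(|\langle w,\bar x\rangle|<s\sqrt{w[a]}\big)\le2L\sqrt s\qquad(s>0). \tag{4}$$
To see this, we may assume $w[a]=1$ and $s\le1/4$. If the standard deviation is at least $\sqrt s$, use the density bound. Otherwise the mean has absolute value at least $\sqrt3/2$, and Chebyshev's inequality bounds the probability by $3s\le2\sqrt s$.

Fix the parameters in the following order, where $C_0$ is a large absolute constant:
$$\delta=\frac{\epsilon}{100r^2},\qquad s_0=\Big(\frac{\omega}{128rL}\Big)^2,\qquad N=\Big\lceil\frac{C_0r^2(d+\log(r/\delta))}{\omega^2}\Big\rceil,\qquad R_0=\frac{N(d+1)}{\delta s_0^2},$$
$$\theta=\Big(\frac{\delta}{10^4Nr^4}\Big)^4,\qquad s_1=\Big(\frac\theta{4L}\Big)^2,\qquad R=\frac1{\theta s_1^2},\qquad R_1=R_0R^2,$$
$$K=\frac{2R(d+1)}\theta,\qquad B=\frac{4Kr\sqrt N\,R_1}{s_1^2\sqrt\omega},\qquad\alpha=\frac\theta B .$$
All of these and their reciprocals are polynomially bounded. Every call to Algorithm 1 uses this $\alpha$ and $\delta$.

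We need two properties of the sets $W_M$. The first is Markov's inequality, applied to $E_b\,\bar x^\top M^+\bar x=\mathrm{tr}(M^+Q_b)$:
$$Q_b\preceq RM\quad\Longrightarrow\quad\Pr\nolimits_b(x\notin W_M)\le\theta/2. \tag{5}$$
The second follows from the definition of $u_M$:
$$1_{W_M}\langle w,\bar x\rangle=\langle C^\top w,u_M\rangle,\qquad\|C^\top w\|^2=w^\top Mw. \tag{6}$$

Call $(a,b)$ a *jump for $w$* if $w[b]>R\,w[a]$. Two clusters are *comparable* if they form no jump in either order, that is, if $Q_a\preceq RQ_b$ and $Q_b\preceq RQ_a$.

The list $\mathcal L$ *resolves* a pair if, in some order, the pair is a jump $(a,b)$ for some $w$, and some $M\in\mathcal L$ satisfies
$$Q_b\preceq M,\qquad w^\top Mw\le R_1\,w[b].$$
A resolved pair stays resolved as the list grows.

For a resolved pair, normalize $w[b]=1$ and take $f=1_{W_M}\langle w,\bar x\rangle^2/s_1^2$. By (6), $f$ is $B$-linear in $z_{\mathcal L}$. We have $E_af\le1/(Rs_1^2)=\theta$, while (4) and (5) give $\Pr_b(f<1)\le\theta$. By Lemma 6, every map that is $\alpha$-calibrated for $z_{\mathcal L}$ satisfies
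$$Y_{ab}\le7\sqrt\theta\quad\text{for all resolved pairs}. \tag{7}$$

**Lemma 9.** *Let $H$ be the graph on $[r]$ whose edges are the pairs unresolved at the start of a round of Algorithm 2. With probability $1-4\delta$, the round adds, for every $a$, a matrix $M\succeq Q_a$ such that*
$$w^\top Mw\le R_0\max\{w[b]:\ \mathrm{dist}_H(a,b)\le2\}\qquad\text{for all }w .$$

The proof is in Appendix B. A much wider neighbor in $H$ can make this bound useless for a given cluster. The next proof finds a cluster for which that cannot happen.

**Theorem 10.** *With probability $1-4r^2\delta$, the final list resolves every incomparable pair and contains, for every $a$, a matrix $M$ with $Q_a\preceq M\preceq R_1Q_a$.*

*Proof.* Suppose the conclusion of Lemma 9 holds in every round. Consider a round in which some edge of $H$ is incomparable, and fix a vector $w$ for which it is a jump. Among all edges of $H$ that are jumps $(a,b)$ for this $w$, choose one with the *largest* $w[b]$.

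Every edge $\{b',b''\}$ of $H$ then satisfies
$$w[b'']\le\max\big(w[b],\,R\,w[b']\big),$$
since otherwise $(b',b'')$ would be a jump with a larger upper value. Therefore every cluster within distance two of $b$ has value at most $R^2w[b]$. The matrix added for $b$ satisfies $w^\top Mw\le R_1w[b]$, so it resolves $\{a,b\}$.

Thus each round resolves a new pair until all edges of $H$ are comparable. This takes at most $\binom r2<r^2$ rounds. In the next round, Lemma 9 gives $Q_a\preceq M\preceq R_0R^2Q_a$ for every $a$. ∎

*Proof of Theorem 3.* Suppose that the conclusion of Theorem 10 holds and that the last call to Algorithm 1 succeeds. This has probability at least $1-5r^2\delta$. Let $\mathcal P$ be the set of comparable pairs. In such a pair $Q_a$ and $Q_b$ have the same range, so the two clusters have the same affine hull.

For $ab\in\mathcal P$, let $p=\langle w,\bar x\rangle$ minimize $\mathcal E_{ab}$. Since $\mathcal E_{ab}(p)\le\mathcal E_{ab}(0)\le1$, we have $w[a]\le(1+\omega^{-1/2})^2\le4/\omega$. Choose $M\in\mathcal L$ with $Q_a\preceq M\preceq R_1Q_a$.

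By (6), the function $p\,1_{W_M}$ is $B$-linear. By (5), applied to both clusters, its loss is at most $\mathcal E_{ab}(p)+\theta$. Theorem 5 and (7) now give
$$E\|F-G\|^2\le\mathcal E_*+r^2\theta+3r^2\theta^{1/4}+7r^2\theta\le\mathcal E_*+\delta .$$
With $J=\lceil2r/\epsilon\rceil$, Lemma 8 bounds the expected error by $50(\mathcal E_*+\delta)+\epsilon/2+5r^2\delta\le50\mathcal E_*+\epsilon$. ∎

*Proof of Corollary 4.* We may assume $\Delta\ge16\nu$, since otherwise the bound exceeds one. Define the odd polynomial
$$\psi(u)=\frac{\int_0^u(1-y^2)^{\nu-1}dy}{\int_0^1(1-y^2)^{\nu-1}dy}.$$
The denominator is at least $1/\nu$. Hence the absolute values of the coefficients sum to at most $\nu2^\nu$. Moreover $|\psi(1+y)-1|\le|y|^\nu(2+|y|)^{\nu-1}$, so
$$(\psi(1+y)-1)^2\le9^\nu(y^{2\nu}+y^{4\nu}).$$

A log-concave random variable satisfies $(E|y|^j)^{1/j}\le2j\,E|y|$ (Lovász & Vempala, 2007). If $\ell$ is the affine function that $\Delta$-separates $a$ and $b$, it follows that
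$$\mathcal E_{ab}(\psi(\ell))\le2(\pi_a+\pi_b)(48\nu/\Delta)^{2\nu}.$$

In the last call to Algorithm 1, append the features $u_M^{\otimes j}$ for $j\le2\nu-1$ and renormalize. Since $E_a\ell^2\le2$, the functions $\psi(\ell)1_{W_M}$ are $B'$-linear for some $B'=(d/(\omega\epsilon))^{O(\nu)}$. So are the functions $f$ used for (7). Take $\alpha=\theta/B'$ in this call, and repeat the preceding proof with $\psi(\ell)$ in place of $p$. ∎

## 5. Optimality of the Error Bounds

**Theorem 11.** *Let $\Delta^2\ge\max(8,r-1)$. There are $r$ equally weighted, $\Delta$-separated clusters in $\mathbb R^r$, satisfying A3 with $L=1$, on which every labeling has error at least $(r-1)/(2\Delta^2)$.*

*Proof.* Put $\xi=\Delta^{-2}$. In cluster $a$, let $y=e_a+e_b$ with probability $\xi$ for each $b\ne a$, and let $y=e_a$ otherwise. Let $x$ be $y$ plus independent $N(0,\xi I)$ noise.

Along any unit vector, a cluster has variance at most $2\xi$ and density at most $(2\pi\xi)^{-1/2}$. This gives A3. Along $e_a-e_b$, clusters $a$ and $b$ have variance at most $3\xi$. Their means differ by $2(1-\xi)\ge\sqrt3=\Delta\sqrt{3\xi}$, so they are $\Delta$-separated.

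With probability $(r-1)\xi$, the vector $y$ has the form $e_a+e_b$. Given such a $y$, the cluster is uniform on $\{a,b\}$ and independent of $x$. Every labeling is then wrong at least half the time. ∎

Separation of order $\sqrt r$ is therefore necessary and sufficient for small constant error on this class. Removing the noise gives an instance of Theorem 2, with $z=y/\sqrt2$ and $B=2$. There $\mathcal E_B\le(r-1)\xi$, so every labeling has error at least $\mathcal E_B/2$.

## 6. Conclusions

Random pairwise constraints combine discriminants that are valid on only two clusters into a clustering of the whole data set. The cost is polynomial in the dimension and the number of balanced clusters, and the error is optimal up to a constant under second-moment separation.

Our polynomials have large degree, and we make no claim about practical performance. We have not removed both the norm bound $B$ and assumption A3 at once. Nor do we obtain fully polynomial time for clusters that are only linearly separable with a small margin.

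## A. Proof of Theorem 7

Take $T=\lceil10^3/(\alpha^2\delta)\rceil$ and $\tau=\alpha\delta/(27T^2)$. We have $h_t^2\le(T+1)^2(k+1)$. By Chebyshev's inequality, polynomially many constraints make all estimates $\tau$-accurate with probability $1-\delta/3$. Evaluating $G_t(x)$ takes one pass through the previous rounds, so the time bounds hold.

We analyze the run in which any inaccurate estimate is replaced by its true value. It agrees with the actual run with probability at least $1-\delta/3$.

**The isometry.** Let $v_t=E[h_tF]\in\mathbb R^r$. The two objects in a constraint are independent, so
$$\Gamma_{st}:=E[S\,h_s(x)h_t(x')]=\langle v_s,v_t\rangle .$$
Since $\hat\Gamma+2T\tau I\succeq\Gamma+T\tau I$ on every leading block, each Cholesky step succeeds, and $\hat v_1,\dots,\hat v_t$ is a basis of $\mathbb R^t$. The same inequality shows that the linear map $P$ defined by $P\hat v_t=v_t$ is a contraction. We use the isometry
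$$u\mapsto\big(Pu,\ (I-P^\top P)^{1/2}u\big).$$
Under it, $\|\hat v_t-v_t\|^2=\|\hat v_t\|^2-\|v_t\|^2\le3T\tau$.

The restriction of $P$ to $\mathbb R^{t-1}$ is determined before round $t$. Hence so are all inner products among values of $F$, of $G_{t-1}$, and of the two components of $G_{t-1}$.

**Progress.** Define
$$\Psi_t=E\|F-G_t\|^2,\qquad A_t=E[(F-G_{t-1})\phi_t^\top],\qquad\kappa_t=Eh_t^2 .$$
Let $\rho_t=A_t\sigma_t=v_t-E[h_tG_{t-1}]$ and $\hat\rho_t=\hat v_t-\hat m_t$. Then $\|\hat\rho_t-\rho_t\|\le\beta:=3\sqrt{T\tau}$. Projection onto the unit ball does not increase the distance to $F$, so
$$\begin{aligned}\Psi_t&\le\Psi_{t-1}-\tfrac16\langle\rho_t,\hat\rho_t\rangle+\tfrac1{144}\kappa_t\|\hat\rho_t\|^2\\&\le\Psi_{t-1}-\tfrac1{12}\big(\|\rho_t\|^2-\beta^2\big)+\tfrac1{72}\kappa_t\big(\|\rho_t\|^2+\beta^2\big).\end{aligned}$$

Write $\mathbb E$ for expectation over the run. The matrix $A_t^\top A_t$ is determined before $\sigma_t$ is drawn, and $\|\phi_t\|\le1$. Random signs satisfy $\mathbb E\langle\sigma,u\rangle^2\langle\sigma,u'\rangle^2\le3\|u\|^2\|u'\|^2$. Conditionally on the past, we therefore have
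$$\mathbb E\|\rho_t\|^2=\|A_t\|_F^2,\qquad\mathbb E\kappa_t\le1,\qquad\mathbb E\big[\kappa_t\|\rho_t\|^2\big]\le3\|A_t\|_F^2 .$$
It follows that
$$\mathbb E\Psi_t\le\mathbb E\Psi_{t-1}-\tfrac1{24}\mathbb E\|A_t\|_F^2+\tfrac18\beta^2. \tag{8}$$

Since $\Psi_0=1$ and $\beta^2=\alpha\delta/(3T)$, a uniformly random $t$ satisfies $\mathbb E\|A_t\|_F^2\le24/T+3\beta^2\le25/T$. The tensor in (1) has squared norm at most $8\|A_t\|_F^2$. So the second condition in (1) fails with probability at most $200/(T\alpha^2)\le\delta/5$.

**The extra coordinates.** The derivation of (8) also applies to the component $G_\perp$ alone. Its target is $0$, and the projection only shrinks it. This potential starts at zero, so $\mathbb E\,E\|G_\perp\|^2\le T\beta^2=\alpha\delta/3$. The first condition in (1) thus fails with probability at most $\delta/3$. The three failure probabilities sum to less than $\delta$. ∎

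## B. Proof of Lemma 9

Let $\mathcal N(a)$ consist of $a$ and its neighbors in $H$. For an object in cluster $a$, let $\tilde g$ be $g$ with the coordinates outside $\mathcal N(a)$ set to zero. Call the object *clean* if
$$\|G-\tilde g\|\le\frac1{40r}\qquad\text{and}\qquad\sum_bg_b\ge\frac12 .$$
Let $(x_j,c_j)$, $j\in[N]$, be the objects drawn in the round. We use four events, each adding at most $\delta$ to the failure probability.

**(i) The map $G$ is $\alpha$-calibrated.** This is Theorem 7.

**(ii) All $N$ objects are clean.** Given (i), inequality (7) yields
$$E\|G-\tilde g\|^2\le\alpha+\tbinom r2\,7\sqrt\theta\le5r^2\sqrt\theta .$$
Inequality (2) yields
$$E\Big(1-\sum_bg_b\Big)^2=\sum_aE\Big[(F_a-g_a)\Big(1-\sum_bg_b\Big)\Big]\le2r^2\alpha .$$
By Markov's inequality and a union bound, (ii) fails with probability at most $10^4Nr^4\sqrt\theta\le\delta$.

**(iii) Every set $\{c=a,\ |\langle w,\bar x\rangle|<s\}$ has empirical frequency within $\omega/(64r)$ of its probability.** For each $a$, these sets have VC dimension $O(d)$. A class of VC dimension $V$ has uniform deviation at most $\gamma$, with probability $1-\delta'$, on $O((V+\log(1/\delta'))/\gamma^2)$ samples (Shalev-Shwartz & Ben-David, 2014, Theorem 6.8). Our choice of $N$ therefore suffices.

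**(iv) $\sum_j\bar x_j^\top Q_{c_j}^+\bar x_j\le N(d+1)/\delta$.** This is Markov's inequality. Also, $\bar x_j\in\mathrm{range}(Q_{c_j})$ almost surely.

Assume all four events and fix $a$. By (iii) with $w=0$, the sample contains $n_a\ge\omega N/2$ objects of cluster $a$. They are clean, so the average of their vectors $g$ has coordinate sum at least $1/2$, and hence squared norm at least $1/(4r)$.

One of these objects, say $x_i$, thus has average inner product at least $1/(4r)$ with them. Inner products are at most one, so at least $n_a/(8r)$ of them satisfy $\langle g(x_i),g(x_j)\rangle\ge1/(8r)$. For these,
$$\langle G(x_i),G(x_j)\rangle\ge\frac1{8r}-\frac1{(40r)^2}\ge\frac1{16r}.$$
So the sum defining $M_i$ includes at least $\omega N/(16r)$ objects of cluster $a$. We show that $M_i$ is the required matrix.

*Lower bound.* Fix $w$. By (4) and (iii), at most $\omega N/(32r)$ sampled objects of cluster $a$ have $|\langle w,\bar x_j\rangle|<s_0\sqrt{w[a]}$. Some term of the sum therefore has $\langle w,\bar x_j\rangle^2\ge s_0^2w[a]$. Hence $M_i\succeq Q_a$.

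*Upper bound.* If $\mathrm{dist}_H(a,c_j)>2$, then $\mathcal N(a)$ and $\mathcal N(c_j)$ are disjoint, so the vectors $\tilde g$ of objects $i$ and $j$ are orthogonal. Both objects are clean, which gives $\langle G(x_i),G(x_j)\rangle\le2/(40r)<1/(16r)$. So $j$ does not occur in the sum. For each $j$ that does occur, Cauchy–Schwarz gives
$$\langle w,\bar x_j\rangle^2\le w[c_j]\;\bar x_j^\top Q_{c_j}^+\bar x_j .$$
Summing and using (iv) proves the stated bound. ∎
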